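\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact rate of recovering a trivariate Gaussian distribution from its minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^3$, with $\Sigma$ nonsingular. Among matrices with $\Sigma^{-1}\one>0$, the law of $\min(X_1,X_2,X_3)$ is known to determine $\Sigma$ up to permutation. We find the best H\"older exponent of this recovery near every such matrix. It is $1/r$, where $r\in\{1,3,4,5,6\}$ is given by an explicit rule, and the local minimax error from $n$ independent minima has order $n^{-1/(2r)}$. Near the identity matrix the order is $n^{-1/12}$, and no compact subset of the class is worse. The hypothesis cannot be dropped from this bound: near one matrix that violates it, the minimax error is at least of order $n^{-1/16}$.
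\end{abstract}

\section{Introduction}

Let $X=(X_1,X_2,X_3)\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Put $X_{\min}=\min(X_1,X_2,X_3)$ and $m_\Sigma(t)=\Pr(X_{\min}\ge t)$. The minimum ignores the labels of the coordinates, so we compare two matrices by
\[
d(\Sigma,\Sigma')=\min_{\Pi}\|\Sigma-\Pi\Sigma'\Pi^t\|,\qquad
\Delta(\Sigma,\Sigma')=\sup_t|m_\Sigma(t)-m_{\Sigma'}(t)|,
\]
where $\Pi$ runs over permutation matrices and the norm is the Frobenius norm. Let $\PP$ be the open set of positive definite matrices with $\Sigma^{-1}\one>0$ coordinatewise. It contains all those with nonpositive correlations. Restrepo, Marin and Solano \cite{RMS} proved that
\begin{equation}\label{eq:RMS}
\Sigma,\Sigma'\in\PP\ \text{ and }\ \Delta(\Sigma,\Sigma')=0\quad\Longrightarrow\quad d(\Sigma,\Sigma')=0 .
\end{equation}
A sample of $n$ minima reveals $m_\Sigma$ only up to an error of order $n^{-1/2}$. How much of \eqref{eq:RMS} survives this error?

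We answer the question at every point of $\PP$. Let $\nu$ be the largest number of equal values among
\[
q_{ij}=\frac{\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}}{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2},\qquad 1\le i<j\le3 .
\]
Put $r=2\nu$ if some nontrivial permutation fixes $\Sigma$, and $r=2\nu-1$ otherwise. We prove that $d\le C\Delta^{1/r}$ near $\Sigma$, that this exponent cannot be improved, and that the local minimax error has order $n^{-1/(2r)}$. In particular, near three independent standard normals, accuracy $\eps$ requires and is achieved with order $\eps^{-12}$ observations. Outside $\PP$ the problem can be strictly harder. Near the covariance of $(Z_1,Z_2,Z_1+Z_2+Z_3)$, with $Z_i$ independent standard normals, at least order $\eps^{-16}$ observations are needed. This last statement is a lower bound only; we do not determine the worst exponent outside $\PP$.

The identification problem goes back to Anderson and Ghurye \cite{AG} and to Basu and Ghosh \cite{BG}. Davis and Mukherjea \cite{DM} treated negative correlations in dimension three, and \cite{Muk} is a survey. The closest work is \cite{RMS}, from which we take the reduction to the circular transform of a triangle and the decomposition into six right triangles. To our knowledge, this literature gives neither a modulus of continuity nor a rate of estimation. Quantitative results for self-selection \cite{CDIZ,GM} concern regression vectors with observed covariates.

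Our exponents have relatives in the theory of finite mixtures. There, $\nu$ merging components produce the exponent $2\nu-1$ \cite{HK,WY}, and symmetry can change the rate \cite{MH}. We borrow from that theory the matching of moments and the use of polynomial test functions. Its theorems do not apply here, since our mixing measure is continuous and is constrained by the geometry of a triangle. We also use the Noetherian property of analytic germs; related arguments appear in \cite{BS,Wat}.

Section \ref{sec:pre} sets up the geometry. Section \ref{sec:main} deduces the main theorem from two lemmas. The first, which constructs nearly indistinguishable matrices, is proved in Section \ref{sec:pairs}. The second, a matching stability estimate, is proved in Section \ref{sec:stab}.

\section{Preliminaries}\label{sec:pre}

Quantities attached to $\Sigma'$ carry a prime, and those attached to a fixed base matrix $\Sigma^0$ carry a superscript $0$. The positive constants $c,C$ may depend on the base matrix or on the parameter set.

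\subsection{The triangle of a covariance matrix}

For positive definite $\Sigma$ put $\kappa=(\one^t\Sigma^{-1}\one)^{1/2}$. By Cauchy--Schwarz, $\kappa^2\Sigma-\one\one^t$ is positive semidefinite, with kernel spanned by $\Sigma^{-1}\one$. It is therefore the Gram matrix of three affinely independent vectors $u_1,u_2,u_3\in\mathbb R^2$, which locally may be chosen analytic in $\Sigma$. Conversely, every $\kappa>0$ and every affinely independent triple arise in this way. If $(Z,V)$ is standard Gaussian in $\mathbb R\times\mathbb R^2$, then
\begin{equation}\label{eq:rep}
X_{\min}\overset{\mathcal D}{=}\kappa^{-1}\bigl(Z-H(V)\bigr),\qquad H(v)=\max_i\langle u_i,v\rangle .
\end{equation}
We write $e(\theta)=(\cos\theta,\sin\theta)$ and $h(\theta)=H(e(\theta))$.

Since $\sum_i(\Sigma^{-1}\one)_iu_i=0$, we have $\Sigma\in\PP$ exactly when $T=\{H\le1\}$ is bounded. Then $T$ is a triangle with the origin in its interior; it is congruent to the section studied in \cite{RMS}. Side $i$ lies on the line $\langle u_i,\cdot\rangle=1$, and $p_k$ denotes the vertex opposite side $k$. Put
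\[
a_i=|u_i|^{-2},\qquad b_k=|p_k|^2 .
\]
We call $a_i$ a \emph{height}, although it is the squared distance from the origin to the line of side $i$. For $i\ne k$, let $\omega_{ik}$ be the angle at $p_k$ between side $i$ and the segment from $p_k$ to $0$. Put $s_{ik}=\sqrt{a_i}\cot\omega_{ik}$, so that $b_k=a_i+s_{ik}^2$.

The six angles $\omega_{ik}$ are positive and sum to $\pi$. Hence \emph{at most one of them is not acute, and two of them with the same sine are equal and acute}. For $\{i,j,k\}=\{1,2,3\}$,
\[
\kappa^2\Sigma_{ii}=1+\frac1{a_i},\qquad
\kappa^2\Sigma_{ij}=1-\frac{\cos(\omega_{ik}+\omega_{jk})}{\sqrt{a_ia_j}},\qquad
q_{ij}=\frac{\kappa^2b_k}{1+b_k}.
\]
The last identity follows from the Sherman--Morrison formula. Thus $\kappa,a_i,b_k,s_{ik}$ are analytic on $\PP$, and locally
\begin{equation}\label{eq:lip}
\|\Sigma-\Sigma'\|\le C\bigl(|\kappa-\kappa'|+\max|a_i-a_i'|+\max|s_{ik}-s_{ik}'|\bigr).
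\end{equation}

\subsection{The circular transform}

Let $\Sigma\in\PP$. Parametrizing each side by arclength from the foot of the perpendicular gives
\begin{equation}\label{eq:Lambda}
\Lambda(\psi):=\int_0^{2\pi}h^{-2}\psi(h^{-2})\,d\theta
=\sum_{i\ne k}\sqrt{a_i}\int_0^{s_{ik}}\psi(a_i+u^2)\,du=\int\psi(x)f(x)\,dx,
\end{equation}
where
\begin{equation}\label{eq:f}
f(x)=\sum_{i\ne k}\operatorname{sgn}(s_{ik})\,g(a_i,x)\,1_{\{a_i<x<b_k\}},\qquad
g(a,x)=\frac12\sqrt{\frac a{x-a}} .
\end{equation}
The circular transform of $T$, that is, the angular measure of $T$ on the circle of radius $\rho$, equals $\int_{\rho^2}^\infty f(x)\,dx/x$. Note that $\partial_ag>0$.

Conversely, suppose that positive numbers satisfy $a_i<b_k$ for all $i\ne k$, and define $f$ by \eqref{eq:f} with all signs positive. The six right triangles with leg $\sqrt{a_i}$ and hypotenuse $\sqrt{b_k}$ fit around the origin to form a triangle exactly when
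\begin{equation}\label{eq:close}
\int f(x)\,\frac{dx}x=\sum_{i\ne k}\arccos\sqrt{a_i/b_k}=2\pi .
\end{equation}

\subsection{Clusters and weights}

\begin{definition}
Fix $\Sigma^0\in\PP$. The \emph{cluster} at level $\beta$ is the set $B_\beta=\{k:b_k^0=\beta\}$, when this is nonempty. Let $\nu$ be the largest size of a cluster, and let $\Gamma$ be the group of permutations fixing $\Sigma^0$. The \emph{order} $r(\Sigma^0)$ is $2\nu-1$ if $\Gamma$ is trivial and $2\nu$ otherwise.
\end{definition}

By the formula for $q_{ij}$, this agrees with the introduction. The order is upper semicontinuous.

\begin{example}
If the vertices are at different distances from the origin, then $r=1$. For a scalene triangle, $r=3$ if the origin lies on exactly one perpendicular bisector, and $r=5$ if it is the circumcentre. If the origin lies on an axis of symmetry, then $r=6$ if it is the circumcentre and $r=4$ otherwise. In particular $r=6$ whenever all variances are equal and all correlations are equal.
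\end{example}

For $\Sigma$ near $\Sigma^0$ put
\[
\sigma_{ik}=\operatorname{sgn}s_{ik}^0,\qquad W_k(x)=\sum_{i\ne k}\sigma_{ik}\,g(a_i,x),
\]
where a term with $\sigma_{ik}=0$ is omitted. If neither angle at $p_k^0$ is right, the \emph{weight} of that vertex is
\[
w_k=W_k^0(b_k^0)=\tfrac12(\tan\omega^0_{ik}+\tan\omega^0_{jk}).
\]

\begin{lemma}\label{lem:weights}
\emph{(a)} A transposition $(ij)$ lies in $\Gamma$ if and only if $a_i^0=a_j^0$ and $b_i^0=b_j^0$. The group $\Gamma$ is trivial, generated by a transposition, or $S_3$. If $\Gamma$ is nontrivial or $\nu=3$, all six angles are acute.

\emph{(b)} Let $B$ be a cluster with no right angle at its vertices. If $S,S'\subset B$ have the same total weight, then an element of $\Gamma$ maps $S$ to $S'$.
\end{lemma}

\begin{proof}
We omit the superscript $0$.

(a) If $a_1=a_2$ and $b_1=b_2$, comparing sines gives $\omega_{13}=\omega_{23}$, $\omega_{12}=\omega_{21}$ and $\omega_{31}=\omega_{32}$. So $(12)\in\Gamma$. The converse is clear. A $3$-cycle in $\Gamma$ makes all $a_i$ equal and all $b_k$ equal, so that $\Gamma=S_3$. If $\Gamma$ is nontrivial or $\nu=3$, each of the six angles equals another one and is therefore acute.

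(b) Suppose first that all angles at the vertices of $B$ are acute, so that the weights are positive. If $1,2\in B$, then $\omega_{31}=\omega_{32}$. Hence $w_1=w_2$ forces $\omega_{21}=\omega_{12}$, so $a_1=a_2$ and $(12)\in\Gamma$. If $|B|=3$, then $w_1+w_2-w_3=\tan\omega_{31}>0$, and likewise for the other labels. Thus sets of equal weight have equal size, and they differ by at most one exchange of vertices of equal weight.

Suppose next that $1\in B$ and $\omega_{21}$ is obtuse. Then $|B|\le2$. The acute angle $\pi-\omega_{21}$ is the sum of the other five, and the tangent is superadditive on $(0,\pi/2)$. Hence $w_1<0$. If $B=\{1,k\}$, then also $w_k>0$ and $w_1+w_k<0$. All subsets of $B$ therefore have different weights.
\end{proof}

\section{How accurately can $\Sigma$ be recovered?}\label{sec:main}

\subsection{Reducing the problem}

Write $\chi^2(\Sigma,\Sigma')=\int(p-p')^2/p'$, where $p,p'$ are the densities of the two minima. Then $\Delta\le\sqrt{\chi^2}$. The first lemma reduces lower bounds to the study of $h$.

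\begin{lemma}\label{lem:chi}
Let $\Sigma^0$ be positive definite with all $u_i^0\ne0$. Let $h_0>0$ be a value of $h^0$, and let $J=[0.9h_0,1.1h_0]$. Suppose that $\Sigma,\Sigma'$ are sufficiently close to $\Sigma^0$, that $\kappa=\kappa'$, and that
\begin{equation}\label{eq:eta}
\Bigl|\int_0^{2\pi}\bigl(\psi(h)-\psi(h')\bigr)d\theta\Bigr|\le\eta\,\|\psi\|_{C^4(J)}
\end{equation}
for every bounded Borel function $\psi$ that is smooth on $J$. Then $\chi^2(\Sigma,\Sigma')\le C\eta^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:rep} and the data processing inequality, it suffices to compare $H(V)$ and $H'(V)$. In polar coordinates, the density of $H(V)$ is
\[
\tilde p(y)=\frac1{2\pi}\int_0^{2\pi}\psi_y(h(\theta))\,d\theta,\qquad
\psi_y(z)=|y|z^{-2}e^{-y^2/(2z^2)}1_{\{yz>0\}} .
\]
By \eqref{eq:eta}, the two densities agree for $y<0$. For $y>0$ they differ by at most $C\eta\,y(1+y)^8e^{-y^2/(2.42h_0^2)}$. The set where $h'\in J$ has measure at least $c$, so $\tilde p'(y)\ge c\,y\,e^{-y^2/(1.62h_0^2)}$. Since $2/2.42>1/1.62$, integration gives the claim.
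\end{proof}

For upper bounds we need estimates that are linear in $\Delta$. Fix $\Sigma^0\in\PP$. Let $\mathcal O$ be the ring of germs at $(\Sigma^0,\Sigma^0)$ of real analytic functions of $(\Sigma,\Sigma')$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the germs $m_\Sigma(t)-m_{\Sigma'}(t)$, $t\in\mathbb R$. Through its Taylor polynomial, every smooth germ has a class in the finite-dimensional algebra $\mathcal A_L=\mathcal O/(\mathcal I+\mathfrak m^L)$.

\begin{definition}
A smooth germ $F$ at $\Sigma^0$ is \emph{visible} if $F(\Sigma)$ and $F(\Sigma')$ have the same class in $\mathcal A_L$ for every $L$.
\end{definition}

Smooth functions of visible germs are visible. So are limits of visible germs, in the sense of convergence of each Taylor coefficient. The ring $\mathcal O$ is local and Noetherian, so Krull's intersection theorem gives $\bigcap_L(\mathcal I+\mathfrak m^L)=\mathcal I$. If $F$ is analytic and visible, $F(\Sigma)-F(\Sigma')$ is therefore a finite combination of the generators with analytic coefficients. Hence, on a neighbourhood that may depend on $F$,
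\begin{equation}\label{eq:vis}
|F(\Sigma)-F(\Sigma')|\le C\,\Delta(\Sigma,\Sigma').
\end{equation}
We will apply \eqref{eq:vis} to only finitely many germs.

\begin{lemma}\label{lem:kappa}
The germ $\kappa$ is visible, and so is $\Lambda(\psi)$ for every $\psi\in C^\infty(0,\infty)$.
\end{lemma}

\begin{proof}
The $\Sigma$-derivatives of $m_\Sigma(t)$ are continuous and bounded in $t$, with Gaussian decay as $t\to+\infty$. So, for $\lambda>0$, the germ
\[
\lambda\int e^{\lambda t}m_\Sigma(t)\,dt=\mathbb Ee^{\lambda X_{\min}}=e^{\lambda^2/(2\kappa^2)}G_\lambda,
\qquad G_\lambda:=\mathbb Ee^{-\lambda H(V)/\kappa},
\]
is visible. Splitting the plane into the three cones spanned by pairs of vertices gives
\[
\lambda^2G_\lambda=\frac{\kappa^2}{2\pi}\sum_{j<k}|\det(p_j,p_k)|\int_0^\infty\!\!\int_0^\infty
e^{-y-z}\exp\Bigl(-\frac{\kappa^2|yp_j+zp_k|^2}{2\lambda^2}\Bigr)dy\,dz .
\]
As $\lambda\to\infty$, this converges with all its $\Sigma$-derivatives to $\kappa^2\operatorname{area}(T)/\pi>0$.

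Put $\xi=\kappa^{-2}-\kappa'^{-2}$. In $\mathcal A_L$ the element $\xi$ is nilpotent, and $\exp(\lambda^2\xi/2)=G'_\lambda/G_\lambda$. The left side is a polynomial in $\lambda^2$, while the right side converges as $\lambda\to\infty$. Hence $\xi=0$ in $\mathcal A_L$, and $\kappa$ is visible.

It follows that $G_\lambda$ and its $\lambda$-derivatives at $0$ are visible. Thus $\int h^l\,d\theta=\Lambda(x^{-1-l/2})$ is visible for every integer $l\ge0$. These test functions span a dense subspace of $C^\infty$ on any compact subinterval of $(0,\infty)$. By the middle expression in \eqref{eq:Lambda}, the Taylor coefficients of $\Lambda(\psi)$ are continuous in $\psi$. This completes the proof.
\end{proof}

The two remaining lemmas are proved in Sections \ref{sec:pairs} and \ref{sec:stab}. Let
\[
\Sigma^*=\begin{pmatrix}1&0&1\\0&1&1\\1&1&3\end{pmatrix}.
\]
This is the covariance of $(Z_1,Z_2,Z_1+Z_2+Z_3)$. It lies outside $\PP$, since $(\Sigma^*)^{-1}\one=(2,2,-1)^t$.

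\begin{lemma}\label{lem:pairs}
Let either $\Sigma^0\in\PP$ and $r=r(\Sigma^0)$, or $\Sigma^0=\Sigma^*$ and $r=8$. For every small $\eps>0$ there are $\Sigma,\Sigma'$ within $C\eps$ of $\Sigma^0$ such that $d(\Sigma,\Sigma')\ge c\eps$ and $\chi^2(\Sigma,\Sigma')\le C\eps^{2r}$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Every $\Sigma^0\in\PP$ has a neighbourhood on which $d\le C\Delta^{1/r(\Sigma^0)}$.
\end{lemma}

\subsection{The main theorem}

For a set $\KK$ of positive definite matrices, let
\[
\mathcal R_n(\KK)=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\KK}\ \mathbb E_\Sigma\, d(\widehat\Sigma,\Sigma),
\]
where $\widehat\Sigma$ ranges over estimators based on $n$ independent copies of $X_{\min}$.

\begin{theorem}\label{th:main}
\emph{(a)} Let $\Sigma^0\in\PP$, let $r=r(\Sigma^0)$, and let $\KK$ be a sufficiently small closed ball centred at $\Sigma^0$. Then $d\le C\Delta^{1/r}$ on $\KK$. No larger exponent is possible, even with $\sqrt{\chi^2}$ in place of $\Delta$. Moreover,
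\[
c\,n^{-1/(2r)}\le\mathcal R_n(\KK)\le C\,n^{-1/(2r)}.
\]

\emph{(b)} On every compact $\KK\subset\PP$ we have $d\le C\Delta^{1/6}$ and $\mathcal R_n(\KK)\le Cn^{-1/12}$. Both exponents are optimal if the interior of $\KK$ contains a matrix of order $6$, such as the identity.

\emph{(c)} On any neighbourhood $\KK$ of $\Sigma^*$, the inequality $d\le C\Delta^\gamma$ fails for every $\gamma>1/8$, and $\mathcal R_n(\KK)\ge c\,n^{-1/16}$.
\end{theorem}

\begin{proof}
The stability estimate in (a) is Lemma \ref{lem:stab}. If the one in (b) failed, there would be convergent sequences $\Sigma_j,\Sigma'_j\in\KK$ along which $d>j\Delta^{1/6}$. Then $\Delta\to0$. By \eqref{eq:RMS}, the limits coincide after a permutation of $\Sigma_j'$. This contradicts Lemma \ref{lem:stab}, because $r\le6$ and $\Delta\le1$.

For the upper bounds on the risk, fix a countable dense subset of $\KK$. Choose $\widehat\Sigma$ in it so that $m_{\widehat\Sigma}$ minimizes, to within $n^{-1/2}$, the uniform distance to the empirical tail function. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\mathbb E\,\Delta(\widehat\Sigma,\Sigma)\le Cn^{-1/2}$. Now apply the stability estimate and Jensen's inequality.

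The claims that the stability exponents cannot be increased follow from Lemma \ref{lem:pairs} as $\eps\to0$. For the lower bounds on the risk, take $\eps=c\,n^{-1/(2r)}$ in that lemma, with $c$ small. The two sample laws then have $\chi^2$ divergence $(1+\chi^2)^n-1\le1$, so their total variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator has risk at least $d(\Sigma,\Sigma')/4$ at one of the two matrices.
\end{proof}

\section{Triangles with almost the same circular transform}\label{sec:pairs}

This section proves Lemma \ref{lem:pairs}. If $r=1$, take $\Sigma=\Sigma^0$ and $\Sigma'=(1+\eps)\Sigma^0$. The Gaussian vectors themselves then have divergence $O(\eps^2)$. In all other cases we keep $\kappa=\kappa^0$ and verify \eqref{eq:eta} with $\eta=C\eps^r$. For $\Sigma^0\in\PP$, we let $\beta$ be the level of the largest cluster and take $h_0=\beta^{-1/2}$.

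\subsection{Rotating one side: order three}

Rotate $u_3$ through an angle $\tau$, and call the resulting function $h_\tau$. The directions in which $u_3$ attains the maximum in $H$ form an arc. Let $D_i(\tau)$, $i=1,2$, be the value of $h_\tau$ at the end of this arc where $u_i$ takes over. Orient the plane so that the arc ends at the end belonging to $u_1$. On the arc $\partial_\tau h_\tau=-\partial_\theta h_\tau$, and off it $\partial_\tau h_\tau=0$. Hence
\begin{equation}\label{eq:rot}
\int_0^{2\pi}\bigl(\psi(h_{\tau_2})-\psi(h_{\tau_1})\bigr)d\theta
=\int_{\tau_1}^{\tau_2}\bigl(\psi(D_2(\tau))-\psi(D_1(\tau))\bigr)d\tau .
\end{equation}
This holds for smooth $\psi$, hence as an identity of measures.

Let $r=3$, with $b_1^0=b_2^0=\beta$. Then $D_1(0)=D_2(0)=h_0$, so the integrand on the right vanishes at $\tau=0$. Its integral over $[-\eps,\eps]$ is therefore at most $C\eps^3\|\psi\|_{C^2(J)}$ in absolute value. Take the two matrices with $\tau=\pm\eps$. Their $(1,3)$ entries differ by at least $c\eps$, because $u_1$ and $u_3$ are not parallel. Since $\Gamma$ is trivial, $d\ge c\eps$.

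\subsection{Matching moments: orders four, five and six}

Here all angles are acute, so we may prescribe $a$ and $b$ subject to \eqref{eq:close}. The integral in \eqref{eq:eta} is $\int\psi(x^{-1/2})\,d\mu(x)$, where $d\mu=(f-f')\,dx/x$. We will arrange that $\mu$ is supported within $C\eps$ of $\beta$ and annihilates all polynomials of degree at most $2\nu-3$. Taylor's theorem then gives \eqref{eq:eta} with
\begin{equation}\label{eq:tv}
\eta=C\eps^{2\nu-2}\|\mu\|_{\mathrm{TV}} .
\end{equation}
Both constructions use an auxiliary parameter $\tilde\beta$ near $\beta$. We impose the moment conditions in the form
\begin{equation}\label{eq:mom}
\int\Bigl(\frac{x-\tilde\beta}\eps\Bigr)^l d\mu(x)=0,\qquad 0\le l\le2\nu-3 .
\end{equation}

\emph{Order five.} Keep $a=a'=a^0$, and put $b_k=\tilde\beta+\eps y_k$ and $b_k'=\tilde\beta+\eps y_k'$. After division by $\eps$, the equations \eqref{eq:mom} become
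\[
\sum_k\int_{y_k'}^{y_k}\frac{W_k(\tilde\beta+\eps v)}{\tilde\beta+\eps v}\,v^l\,dv=0,\qquad 0\le l\le3 .
\]
At $(\eps,\tilde\beta)=(0,\beta)$ they say that $\sum_k w_k(y_k^j-y_k'^j)=0$ for $j=1,\dots,4$. The odd function $\sum w_ky_k^3$ vanishes somewhere on the unit circle of the plane $\sum w_ky_k=0$. Such a point $y$, together with $y'=-y$, is a solution.

The six numbers $\pm y_k$ take at least four distinct values. Otherwise the nonzero $y_k$ would all have the same modulus, and $\sum w_ky_k=0$ would contradict Lemma \ref{lem:weights}(b). The columns of the Jacobian in $(y,y')$ are nonzero multiples of $(1,v,v^2,v^3)$ at these six numbers, so its rank is four. The implicit function theorem gives a solution depending smoothly on $(\eps,\tilde\beta)$. Here $\|\mu\|_{\mathrm{TV}}=O(\eps)$, and $|b_k-b_k'|\ge c\eps$ for some $k$.

\emph{Orders four and six.} Suppose $(12)\in\Gamma$, and write $\alpha=a_1^0=a_2^0$ and $B=B_\beta$. Put
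\[
a_1=a_2'=\alpha+\eps,\qquad a_2=a_1'=\alpha-\eps,\qquad a_3=a_3'=a_3^0,
\]
\[
b_k=\tilde\beta+\eps y_k,\qquad b_k'=b_k+\eps^2z_k\qquad(k\in B),
\]
with $y_1=-1$ and $y_2=1$. If $3\notin B$, put $b_3=b_3'=b_3^0$. By \eqref{eq:f},
\[
f(x)=2\sum_ig(a_i,x)1_{\{x>a_i\}}-\sum_kW_k(x)1_{\{x\ge b_k\}},
\]
and the first sum is the same for $f'$. Therefore
\[
\int\psi\,(f-f')\,dx=\int_{b_1}^{b_2}\bigl(g(a_1,x)-g(a_2,x)\bigr)\psi\,dx-\sum_{k\in B}\int_{b_k}^{b_k'}W_k'\,\psi\,dx .
\]
In particular $\|\mu\|_{\mathrm{TV}}=O(\eps^2)$. After division by $\eps^2$, the equations \eqref{eq:mom} extend smoothly to $\eps=0$. At $(\eps,\tilde\beta)=(0,\beta)$ they read
\[
\gamma\int_{-1}^1v^l\,dv=\sum_{k\in B}w_kz_ky_k^l,\qquad \gamma=2\partial_ag(\alpha,\beta)>0 .
\]
For $\nu=2$ the trapezoidal rule solves them, with $w_kz_k=\gamma$. For $\nu=3$ Simpson's rule solves them, with $y_3=0$ and
\[
(w_1z_1,w_2z_2,w_3z_3)=\tfrac\gamma3(1,1,4).
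\]
The unknowns are the $z_k$ and, when $\nu=3$, also $y_3$. The columns of the Jacobian are nonzero multiples of the functionals $P(-1),P(1)$ on linear polynomials, or of $P(-1),P(1),P(0),P'(0)$ on cubics. These are independent, so again there is a solution depending smoothly on $(\eps,\tilde\beta)$. The point $(a_1,b_1)=(\alpha+\eps,\tilde\beta-\eps)$ is at distance at least $c\eps$ from each of the three points $(a_k',b_k')$.

\emph{Closing the triangles.} In both constructions, \eqref{eq:close} holds for $(a,b)$ at $(\eps,\tilde\beta)=(0,\beta)$. At that point the derivative of its left side in $\tilde\beta$ is $\sum_{k\in B_\beta}w_k/\beta>0$. We can therefore choose $\tilde\beta=\beta+O(\eps)$ so that \eqref{eq:close} holds for $(a,b)$. The case $l=0$ of \eqref{eq:mom} gives it for $(a',b')$.

The resulting matrices are within $C\eps$ of $\Sigma^0$. The points $(a_k,b_k)$ are locally Lipschitz in $\Sigma$ and are permuted with its labels. So the separations noted above give $d\ge c\eps$; in order five we also use that $\Gamma$ is trivial. Finally, \eqref{eq:tv} gives $\eta=C\eps^r$.

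\subsection{An unbounded section: the matrix $\Sigma^*$}

For $\Sigma^*$ we have $\kappa^2=3$, and we may take
\[
u_1=\sqrt2\,e(\pi/3),\qquad u_2=\sqrt2\,e(-\pi/3),\qquad u_3=2\sqrt2\,e(0).
\]
The vector $u_3$ attains the maximum on the arc $[-\pi/3,\pi/3]$, and $h=h_0:=\sqrt2$ at both ends. Consider the perturbation
\[
u_1=\sqrt2\,e(\theta_1),\qquad u_2=(\sqrt2+\eps^3\xi)\,e(-\theta_1),\qquad u_3=2\sqrt2\,e(\tau),
\qquad \theta_1=\frac\pi3+\eps^2\zeta .
\]
We compare $\tau=0$ with $\tau=\eps$, and choose $\xi,\zeta$ below.

The distance from the origin to the line through $\rho\,e(\theta)$ and $2\sqrt2\,e(0)$ is
\[
D(\rho,\theta)=\frac{2\sqrt2\,\rho\sin\theta}{(\rho^2+8-4\sqrt2\,\rho\cos\theta)^{1/2}} .
\]
In \eqref{eq:rot} we thus have $D_1=D(\sqrt2,\theta_1-\tau)$ and $D_2=D(\sqrt2+\eps^3\xi,\theta_1+\tau)$. At $(\sqrt2,\pi/3)$,
\[
D=\sqrt2,\qquad \partial_\rho D=1,\qquad \partial_\theta D=0,\qquad \partial_\theta^2D=-\sqrt2 .
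\]
For $\tau=\eps v$ with $0\le v\le1$, Taylor expansion gives
\[
D_i=\sqrt2-\frac{\eps^2v^2}{\sqrt2}+O(\eps^3),\qquad
D_2-D_1=\eps^3\Omega(v)+O(\eps^4),
\]
where $\Omega(v)=\xi-2\sqrt2\,\zeta v+\tfrac13\partial_\theta^3D(\sqrt2,\pi/3)\,v^3$. We impose the two equations
\[
\eps^{-3}\int_0^1(D_2-D_1)\,dv=0,\qquad
\eps^{-5}\int_0^1(D_2-D_1)(D_1+D_2-2\sqrt2)\,dv=0 .
\]
They extend analytically to $\eps=0$, where they become $\int_0^1\Omega\,dv=\int_0^1v^2\Omega\,dv=0$. This is a nonsingular linear system in $(\xi,\zeta)$, since $1\cdot\frac14-\frac12\cdot\frac13\ne0$. Hence bounded solutions exist for small $\eps$.

With this choice, \eqref{eq:rot} on $[0,\eps]$ vanishes for quadratic $\psi$. For general $\psi$, subtract its quadratic Taylor polynomial at $\sqrt2$. Between $D_1$ and $D_2$, the derivative of the remainder is at most $C\eps^4\|\psi\|_{C^3(J)}$. So \eqref{eq:eta} holds with
\[
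\eta=C\,\eps\cdot\eps^3\cdot\eps^4=C\eps^8 .
\]
The matrix with $\tau=0$ is $\Sigma^*+O(\eps^2)$. The one with $\tau=\eps$ has $(1,3)$ entry $1+2\eps/\sqrt3+O(\eps^2)$. Hence $d\ge c\eps$, and Lemma \ref{lem:pairs} is proved. \qed

\section{Stable recovery of the triangle}\label{sec:stab}

We now prove Lemma \ref{lem:stab}. We first extract information about the heights, then isolate each cluster, and finally count sign changes. Throughout, $\Sigma^0\in\PP$ is fixed.

\subsection{The heights}

Put $c_i(\beta)=\sum_{k\in B_\beta,\,k\ne i}\sigma_{ik}$. This vanishes unless $a_i^0<\beta$.

\begin{lemma}\label{lem:c}
For all $\alpha,\beta$ and every smooth $\varphi$, the germ $\sum_{i:\,a_i^0=\alpha}c_i(\beta)\varphi(a_i)$ is visible.
\end{lemma}

\begin{proof}
Let $x>0$ differ from all $a_i^0$ and $b_k^0$. In Lemma \ref{lem:kappa}, let $\psi$ tend to the Dirac mass at $x$. This shows that
\[
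f(x)=\sum_{i:\,a_i^0<x}N_i(x)\,g(a_i,x),\qquad N_i(x)=\sum_{\beta>x}c_i(\beta),
\]
is visible. The integers $N_i$ are locally constant. Differentiating in $x$, we find that $\sum N_i(x)\sqrt{a_i}\,(x-a_i)^{-1/2-l}$ is visible for every $l\ge0$. By polynomial approximation in the variable $1/(x-a)$, the germ $\sum_{a_i^0<x}N_i(x)\varphi(a_i)$ is visible for every smooth $\varphi$. Now take $\varphi$ supported near $\alpha<\beta$, and subtract the results for $x$ just below and just above $\beta$.
\end{proof}

We will need a uniform consequence of visibility. Suppose that $\sum\lambda_i\varphi(a_i)$ is visible for every smooth $\varphi$, the sum being over indices with $a_i^0<\beta$. Then
\begin{equation}\label{eq:unif}
\sum\lambda_i\bigl(g(a_i,x)-g(a_i',x)\bigr)=O(\Delta)\quad\text{uniformly for $x$ near $\beta$}.
\end{equation}
Indeed, interpolate $g(\cdot,x)$ at the at most six nodes $a_i,a_i'$. Newton's formula gives a polynomial of degree at most five with bounded coefficients. Then apply \eqref{eq:vis} to the five germs $\sum\lambda_ia_i^l$, $1\le l\le5$.

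\begin{lemma}\label{lem:heights}
After relabelling, one of the following holds. Here $\varphi$ is an arbitrary smooth function.
\begin{itemize}
\item \textbf{Case I:} $\Gamma$ is trivial and each $a_i$ is visible.
\item \textbf{Case II:} $\Gamma$ is nontrivial, and the sum of $\varphi(a_i)$ over each orbit of $\Gamma$ is visible.
\item \textbf{Case III:} $\Gamma$ is trivial, $a_1^0=a_2^0=b_1^0<b_2^0=b_3^0$, and both $a_3$ and $2\varphi(a_1)+\varphi(a_2)$ are visible. In this case $r=3$.
\end{itemize}
\end{lemma}

\begin{proof}
No $c_i$ vanishes identically: one of the two signs on side $i$ is positive, and both are if its endpoints lie in the same cluster. By Lemma \ref{lem:c}, a height that differs from the other two at $\Sigma^0$ is therefore visible. This settles the case of three distinct heights.

If all three heights are equal, all angles are acute. Then $c_i(\beta)=|B_\beta|-1_{\{i\in B_\beta\}}$ and $\sum_\beta c_i(\beta)=2$. Lemma \ref{lem:c} shows first that $\sum_i\varphi(a_i)$ is visible, and then that $\sum_{i\in B_\beta}\varphi(a_i)$ is visible. By Lemma \ref{lem:weights}(a) the clusters are the orbits of $\Gamma$, so we are in Case I or II.

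Suppose finally that $a_1^0=a_2^0\ne a_3^0$. Then $\sigma_{13}=\sigma_{23}=1$. Writing $\delta_b$ for the indicator of the level $b$, we have
\[
c_1=\delta_{b_3^0}+\sigma_{12}\delta_{b_2^0},\qquad c_2=\delta_{b_3^0}+\sigma_{21}\delta_{b_1^0}.
\]
If these functions are linearly independent, we are in Case I. If they are equal, then $b_1^0=b_2^0$, because $\sigma_{12}$ and $\sigma_{21}$ cannot both vanish. This is Case II. If they are proportional but unequal, both must be supported at $b_3^0$. After relabelling, $c_1=2\delta_{b_3^0}$ and $c_2=\delta_{b_3^0}$. So $b_2^0=b_3^0$ and $\sigma_{21}=0$, which is Case III.
\end{proof}

\subsection{Isolating a cluster}

For a cluster $B=B_\beta$ and a polynomial $\psi$, define the analytic germ
\[
M(\psi)=\sum_{k\in B}\int_\beta^{b_k}W_k\psi\,dx
+\sum_{\substack{k\in B,\ i\ne k\\ \sigma_{ik}=0}}\sqrt{a_i}\int_0^{s_{ik}}\psi(a_i+u^2)\,du .
\]
The second sum has at most one term.

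\begin{lemma}\label{lem:M}
$M(\psi)$ is visible.
\end{lemma}

\begin{proof}
Let $\tilde\psi$ be $\psi$ times a smooth cutoff equal to $1$ near $\beta$. Choose the cutoff supported in an interval $[\beta_-,\beta_+]$ that contains no $a_i^0$ or $b_k^0$ other than $\beta$. Put
\[
\varphi_1(a)=\sqrt a\int_0^\infty\tilde\psi(a+u^2)\,du,\qquad
\varphi_2(a)=\int_{\beta_-}^\beta g(a,x)\tilde\psi(x)\,dx\quad(a<\beta_-).
\]
Both functions are smooth. In \eqref{eq:Lambda}, a term with $b_k^0<\beta$ contributes nothing to $\Lambda(\tilde\psi)$, and a term with $b_k^0>\beta$ contributes $\sigma_{ik}\varphi_1(a_i)$. The terms with $k\in B$ contribute $M(\psi)+\sum_ic_i(\beta)\varphi_2(a_i)$. So $\Lambda(\tilde\psi)-M(\psi)$ is visible by Lemma \ref{lem:c}, and Lemma \ref{lem:kappa} finishes the proof.
\end{proof}

\subsection{Counting sign changes}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $\Sigma,\Sigma'$ lie in a small $\Gamma$-invariant neighbourhood of $\Sigma^0$. We may apply elements of $\Gamma$ to either matrix. By \eqref{eq:RMS} we may assume $\Delta>0$. Put $\delta=\Delta^{1/r}$. Lemma \ref{lem:kappa} gives $|\kappa-\kappa'|\le C\Delta$. By \eqref{eq:lip}, it remains to bound by $C\delta$ the differences of the $a_i$, of the $b_k$ in clusters without a right angle, and of the remaining $s_{ik}$.

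\emph{Step 1: heights.} In Case I, $|a_i-a_i'|\le C\Delta$. In Case III, the germs $a_3$, $\bar a=(2a_1+a_2)/3$ and
\[
2(a_1-\bar a)^3+(a_2-\bar a)^3=-\tfrac29(a_1-a_2)^3
\]
are visible. So $|a_i-a_i'|\le C\Delta^{1/3}=C\delta$.

In Case II, let $A$ be the nontrivial orbit of $\Gamma$. A height outside $A$ is visible. The monic polynomials with roots $(a_i)_{i\in A}$ and $(a_i')_{i\in A}$ have coefficients differing by $O(\Delta)$. Their roots can therefore be matched within $C\Delta^{1/|A|}\le C\delta$. We reconcile this matching with the vertices in Step 3. For now, apply elements of $\Gamma$ so that both $b_k$ and $b_k'$ are nondecreasing along $A$.

\emph{Step 2: a cluster $B=B_\beta$ without a right angle.} Let $[x_-,x_+]$ be the convex hull of the points $b_k,b_k'$, $k\in B$. Put $S(x)=\{k\in B:b_k>x\}$, define $S'(x)$ likewise, and let
\[
F(x)=\sum_{k\in S(x)}W_k(x)-\sum_{k\in S'(x)}W_k'(x).
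\]
The total $W=\sum_{k\in B}W_k=\sum_ic_i(\beta)g(a_i,\cdot)$ satisfies $W-W'=O(\Delta)$, by Lemma \ref{lem:c} and \eqref{eq:unif}. Moreover,
\[
M(\psi)-M'(\psi)=\int_{x_-}^{x_+}F\psi\,dx+\int_\beta^{x_-}(W-W')\psi\,dx .
\]
Apply \eqref{eq:vis} to $M(1),\dots,M(x^4)$. For polynomials $P$ of degree at most four with bounded coefficients, we obtain
\begin{equation}\label{eq:FP}
\Bigl|\int_{x_-}^{x_+}FP\,dx\Bigr|\le C\Delta .
\end{equation}

The points $b_k,b_k'$ cut $[x_-,x_+]$ into at most $2|B|-1$ intervals, on each of which $S$ and $S'$ are constant. We define a function $F_0=F+O(\Delta)$ that has constant sign on each of them.

If $S\ne S'$, no element of $\Gamma$ maps $S$ to $S'$. This is because, in Case II, both sets meet $A$ in final segments. Lemma \ref{lem:weights}(b) and continuity give $|F|\ge c$. On such an interval put $F_0=F$.

If $S=S'$, this set is a nonempty proper subset of $B$. So $S$ or $B\setminus S$ is a singleton $\{k\}$, and $F=\pm(W_k-W_k')+O(\Delta)$. We choose $F_0$ as follows.
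\begin{itemize}
\item In Case I take $F_0=0$.
\item In Case II we have $W_k=\sum_ig(a_i,\cdot)-g(a_k,\cdot)$, and \eqref{eq:unif} applies to the sum. Take $F_0=\pm(g(a_k,\cdot)-g(a_k',\cdot))$.
\item In Case III we have $B=\{2,3\}$, $W_2=g(a_1,\cdot)+g(a_3,\cdot)$ and $W_3=W-W_2$. Take $F_0=\pm(g(a_1,\cdot)-g(a_1',\cdot))$.
\end{itemize}
In each case the sign is constant, because $\partial_ag>0$.

Thus $F_0$ changes sign at most $2|B|-2$ times. Let $P$ be the monic polynomial with a simple root at each sign change. Then $PF_0$ has one sign, and \eqref{eq:FP} gives $\int|PF_0|\le C\Delta$. On any interval $E$, a monic polynomial of degree $j\le4$ satisfies $\int_E|P|\ge c|E|^{j+1}$. Hence every interval $E$ of the subdivision obeys
\begin{equation}\label{eq:key}
|E|^{2|B|-1}\inf_E|F_0|\le C\Delta .
\end{equation}
The segment between $b_k$ and $b_k'$ is a union of intervals on which $S\ne S'$. Since $2|B|-1\le r$, we conclude that $|b_k-b_k'|\le C_0\delta$ for a constant $C_0$.

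\emph{Step 3: matching the heights in Case II.} Let $B$ be the cluster containing $A$, so that $r=2|B|$. Call a gap between consecutive points $b_k$, $k\in B$, \emph{wide} if its length exceeds $(2C_0+1)\delta$. Call $k$ \emph{separated} if $b_k$ is alone on one side of a wide gap. For such a $k$, the gap contains an interval $E$ of length at least $\delta$ on which $S=S'$. Use this $k$ in the definition of $F_0$ there. Then \eqref{eq:key} gives
\[
\delta^{r-1}|a_k-a_k'|\le C\Delta=C\delta^r ,
\]
so $|a_k-a_k'|\le C\delta$.

Step 1 provides a permutation $\pi$ of $A$ with $|a_i-a'_{\pi(i)}|\le C\delta$. Remove each separated index from its cycle in $\pi$ and make it a fixed point. The estimate just proved shows that the bound persists, with a larger constant. Since $|B|\le3$, the $b_k$ that are not separated lie within $C\delta$ of one another. After relabelling $\Sigma'$ by this permutation, which belongs to $\Gamma$, we have $|a_k-a_k'|+|b_k-b_k'|\le C\delta$ for all $k$.

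\emph{Step 4: a cluster $B$ with a right angle.} Here $\Gamma$ is trivial, so Step 1 has bounded the heights. Say $\sigma_{21}=0$. Then $\beta=b_1^0=a_2^0<b_3^0$, so $B$ is $\{1\}$ or $\{1,2\}$. Write $s=s_{21}$, so that $b_1=a_2+s^2$. Regard $M(\psi)$ as a function of the independent variables $a$, $s$ and, if $2\in B$, $b_2$. Then
\[
\partial_sM(\psi)=U(s)\,\psi(a_2+s^2),\qquad U(s)=\sqrt{a_2}+2s\,g(a_3,a_2+s^2),
\]
and $U$ lies between two positive constants.

If $B=\{1\}$, the choice $\psi=1$ gives $|s-s'|\le C(\Delta+\max|a_i-a_i'|)\le C\delta$.

If $B=\{1,2\}$, then $r=3$. We are in Case I, since in Case III the vertex with the right angle forms a cluster by itself. Replacing $a'$ by $a$ therefore costs $O(\Delta)$. For $\psi$ of degree at most two with bounded coefficients, Lemma \ref{lem:M} gives
\[
\Bigl|\int_{s'}^sU(u)\,\psi(a_2+u^2)\,du+\int_{b_2'}^{b_2}W_2\,\psi\,dx\Bigr|\le C\Delta .
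\]
Here $W_2$ also lies between two positive constants. The choices $\psi=1$ and $\psi=(x-b_1)^2$ give, respectively,
\[
|s-s'|\le C(|b_2-b_2'|+\Delta),\qquad
|b_2-b_2'|^3\le C\Delta+C(|s|+|s'|)^2|s-s'|^3 .
\]
On a small neighbourhood the last term can be absorbed. So both differences are at most $C\Delta^{1/3}=C\delta$.

Finally, when $\sigma_{ik}\ne0$, the quantity $s_{ik}=\sigma_{ik}\sqrt{b_k-a_i}$ is a smooth function of $a_i$ and $b_k$. All terms on the right of \eqref{eq:lip} are now at most $C\delta$, and the lemma follows.
\end{proof}

\end{document}
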